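\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\Conj}{\mathbin{\&}}
\newcommand{\If}{\mathit{if}}
\newcommand{\Neck}{\mathrel{\texttt{:-}}}
\newcommand{\True}{\mathit{true}}
\newcommand{\False}{\mathit{false}}
\newcommand{\Loop}{\mathit{loop}}
\newcommand{\Test}{\mathit{test}}
\newcommand{\Dec}{\mathit{dec}}
\newcommand{\End}{\square}
\newcommand{\Then}{\mathbin{\triangleright}}
\DeclareMathOperator{\red}{red}

\title{The Audited Cut:\\ A Maximal Prolog with the Witness Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andrews restricted the Prolog cut to a ``firm cut'' in order to obtain two witness properties: a successful goal has a successful ground instance, and all ground instances of a failing goal fail. He asked for the largest part of Prolog with these properties. We answer this as a question about which predicates can be defined.

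We introduce the \emph{audited cut}, a sequential extension of firm cut. When committing would bind a variable of the call, it runs the alternative branch and checks the answers against the branch it skipped. All programs with audited cut have the witness properties, and the language is maximal: every computable predicate either is definable in it, up to redundant answers, or destroys both properties when added to it. One audited cut in an otherwise pure program always suffices, whereas firm cut and quiet cut are strictly weaker. Over an infinite signature, definability uses one built-in that constructs a term from its code.

If there are infinitely many constants, and the witness properties are strengthened to cover partial instances, the language contains, up to redundant answers, every class of computable predicates that has the properties and is closed under pure definitions. With the original properties alone, no largest class exists. Floundering is treated as divergence, and no efficiency bound is claimed.
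\end{abstract}

\section{Introduction}

A cut commits a Prolog program to a decision made on the arguments as they stand. If the arguments contain variables, the decision may be right for some of their instances and wrong for others, and the program then contradicts itself. The usual remedy is to stop or suspend when a call is insufficiently instantiated. Such remedies also reject some perfectly consistent programs, and one would like to know how much has to be given up.

Andrews \cite{andrews} gave this question a precise form. He proposed two consistency conditions, the \emph{witness properties}, and showed that they are violated by Prolog's ``hard'' cut but satisfied by a mode-restricted ``firm'' cut. He regarded firm cut as the best compromise found so far. He left open the problem of finding the largest subset of Prolog with the witness properties, and suggested that other strategies for negation might supply it.

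We describe a cut whose expressive power is provably maximal. To see how it works, let $lt$ be the usual pure definition of $<$ on unary numerals, and consider
\[
 \mathit{less}(x,y) \Neck (\,x=y \;\texttt{->}\; \False \;\texttt{;}\; lt(x,y)\,).
\]
The test is useful, since $\mathit{less}(x,x)$ fails while $lt(x,x)$ diverges. With hard cut, however, $\mathit{less}(x,y)$ also fails, although it has successful instances. With firm cut both calls flounder.

Our cut commits on $\mathit{less}(x,x)$, where the test binds nothing. On $\mathit{less}(x,y)$ it takes the \emph{else} branch and audits it: each answer, restricted to the case $x=y$, must agree with what the \emph{then} branch would have said. No answer of $lt$ is compatible with $x=y$, so all are returned. If $lt$ were replaced by $\leq$, the audit would stop the computation at the first answer.

\subsection{The Witness Properties and Steadfastness}

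Andrews' \emph{success property} requires a successful goal to have a successful ground instance. His \emph{failure property} requires every ground instance of a failing goal to fail. We also use \emph{hereditary} versions, which cover partial instances.
\begin{enumerate}
\item A successful goal $G$ has a ground instance $G_0$ such that every instance of $G$ that is at least as general as $G_0$ succeeds.
\item Every instance of a failing goal fails.
\end{enumerate}

These properties are not preserved when goals are combined. If $p(x)$ succeeds without binding $x$, but $p(0)$ is its only successful ground instance, then $p(x) \Conj x=1$ violates the success property. A usable subset of Prolog must keep the properties when its predicates are called from other programs.

The condition that ensures this turns out to be a version of O'Keefe's programming rule of \emph{steadfastness} \cite{okeefe,covington}. We call a predicate steadfast if instantiating its arguments before a call gives the same answers, in the same order, as instantiating them afterwards. We allow two differences: the more instantiated call may get further before diverging, and answers subsumed by earlier answers are ignored.

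\subsection{This Paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:syntax} fixes the syntax. Section~\ref{sec:semantics} defines audited cut and shows that it yields only steadfast predicates, and hence the witness properties.

Section~\ref{sec:complete} proves the converse. Every computable steadfast predicate, however it was programmed, is defined up to redundant answers by a pure program with one audited cut. A term-decoding built-in is assumed if the signature is infinite.

Section~\ref{sec:max} shows that adding any predicate that is not steadfast destroys both of Andrews' properties. It also shows that, given infinitely many constants, the hereditary properties in \emph{pure} calling programs already force steadfastness. Two stronger readings of Andrews' question are shown to have negative answers. Section~\ref{sec:strict} proves that firm cut and quiet cut cannot replace audited cut. Section~\ref{sec:concl} concludes, and the longer inductions are in Appendix~\ref{app}.

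\section{Background and Related Work}
\label{sec:related}

Three lines of research bear on this paper: sound choice constructs, the semantics of depth-first search, and definability theorems.

\subsection{Sound Choice Constructs}

Naish's if-then-else \cite{naish} delays until its condition is ground, and firm cut \cite{andrews} flounders unless the non-local variables of the condition are ground. A weaker requirement is that the condition leave those variables unbound. It appears in treatments of negation by Clark \cite{clark} and Dahl \cite{dahl} (see also \cite{aptbol}) and in the quiet guards of AKL \cite{akl}. Andrews mentions it as a possible extension of firm cut. We call the resulting construct \emph{quiet cut}.

Hill, Lloyd and Shepherdson \cite{hls} study a pruning operator designed to behave well under program transformation. Neumerkel and Kral \cite{reif} obtain a monotonic conditional by exploring both branches under complementary constraints. Their answers may contain disequations, whereas ours are ordinary substitutions. Drabent \cite{drabent} gives sufficient conditions for a program with hard cut to be complete. An audit can be viewed as a run-time check that a cut is ``green'' in the sense of \cite{art}. We know of no earlier proof that a sound choice construct defines all consistent behaviours.

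\subsection{Semantics of Depth-First Search}

We use the standard description of a Prolog goal by its stream of answers \cite{jm,billaud,lecharlier}. We represent an answer by its set of ground instances, which keeps unification out of most proofs. This is in the spirit of Elbl's compositional semantics \cite{elbl} and of Hodges' evaluation of formulas on sets of assignments \cite{hodges}. We claim no novelty for this presentation.

\subsection{Definability and Maximality}

Plotkin \cite{plotkin} showed that PCF, extended with a parallel conditional and an existential quantifier, defines all computable elements of its Scott model. We borrow his idea of running through finite pieces of a function with a chain of conditionals. His conditional also consults both branches when its test is undecided. Our tests are undecided because of free variables, and ours can be executed sequentially. The form of our maximality theorem follows Lindstr\"om's characterization of first-order logic \cite{lindstrom}.

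\section{Notation and Syntax}
\label{sec:syntax}

The signature contains $0$, $1$, $[\,]$ and the list constructor. It is either finite, or countably infinite and effectively given. We write $H$ for the set of ground terms and $s(t)$ for $[0|t]$. Unification includes the occurs check. Formulas are given by
\[
 G ::= (t=t) \mid p(t,\ldots,t) \mid G \Conj G \mid G \vee G \mid \exists x\, G \mid \If[\vec x](G,G,G).
\]
In $\If[\vec x](B,C,D)$ we call $B$ the \emph{guard}, $C$ the then branch and $D$ the else branch. The variables $\vec x$ are bound in $B$ and $C$. We abbreviate $0=0$ by $\True$, $0=1$ by $\False$, and $\If[\,](B,\False,\True)$ by $\neg B$. The formula $\If[\vec x](B,C)$ of \cite{andrews} is our $\If[\vec x](B,C,\False)$.

A \emph{program} is a finite set of definitions $p(\vec x) \Neck G$, one for each defined symbol, where the $\vec x$ are distinct and include the free variables of $G$. Andrews shows how to put programs with cuts in this form. Any other predicate symbol is a \emph{built-in} with a given meaning. A program is \emph{pure} if it contains no conditional. The predicate $\Loop$ is defined by $\Loop \Neck \Loop$.

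Fix an effective coding of terms, variables included, by nested lists of $0$s and $1$s. We need a predicate $\Dec(c,t)$ which, when $c$ is a ground code, unifies $t$ with a fresh copy of the coded term and has no further answers. For a finite signature this is a pure program: it follows the code recursively, with one case for each symbol, and looks up the $j$th variable in position $j$ of an initially unbound list. For an infinite signature we assume that $\Dec$ is a built-in, which diverges when $c$ is not a ground code. Standard Prolog provides this ability through \texttt{atom\_codes} and \texttt{functor}.

\section{The Audited Semantics}
\label{sec:semantics}

In this section we define streams and steadfastness, give the semantics of the connectives, and prove that audited programs have the witness properties.

\subsection{Basic Definitions}

\subsubsection{Patterns}

Let $V$ be a finite set of variables or argument positions. A \emph{pattern} over $V$ is the set of all ground instances of a $V$-indexed tuple of terms. It is a nonempty subset of $H^V$, whose elements we call \emph{points}. We use three standard facts about unification \cite{lmm}.
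\begin{itemize}
\item[(P1)] A nonempty intersection of two patterns is a pattern. So are the image, and any nonempty inverse image, of a pattern under a map $\tau: H^V \to H^U$ given by a tuple of terms. These operations are computable.
\item[(P2)] One pattern is contained in another iff its tuple is an instance of the other's tuple.
\item[(P3)] Suppose there are infinitely many constants. If a pattern is contained in none of finitely many patterns, it has a point outside all of them. (Replace its variables by distinct fresh constants.)
\end{itemize}
When $V$ is extended by bound variables, renamed apart from $V$, we write $\pi$ for the projection back to $V$ and $X^+$ for $\pi^{-1}X$.

\subsubsection{Streams}

A \emph{stream} is a sequence of patterns, called \emph{answers}, which is either infinite or ends with one of two markers. The marker $\End$ means that there are no more answers, and a stream ending with it is \emph{closed}. The marker $\bot$ means that the computation diverges or flounders; we do not distinguish the two.

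We call $S$ a \emph{prefix} of $S'$, written $S \sqsubseteq S'$, if $S=S'$, or if $S=a_1\ldots a_k\bot$ and $S'$ begins with $a_1\ldots a_k$. Every chain has a limit, and every stream is the limit of its finite prefixes. We use three operations on streams.
\begin{itemize}
\item $S\cdot S'$ is $S$ with its final $\End$ replaced by $S'$. It is $S$ if $S$ is not closed.
\item If $f$ is an inclusion-preserving map taking each pattern to a pattern or to $\emptyset$, then $fS$ applies $f$ to each answer and deletes the empty results. This defines, for example, $S\cap Y$ and $\pi S$.
\item $\red S$ deletes the \emph{redundant} answers, namely those contained in an earlier answer.
\end{itemize}
If deletion leaves only finitely many answers of an infinite stream, the result ends with $\bot$. All three operations are continuous.

Write $S\preceq S'$ if $\red S\sqsubseteq\red S'$, and $S\approx S'$ if $\red S=\red S'$. The phrase ``up to redundant answers'' always refers to $\approx$.

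\begin{lemma}[Streams]
\label{lem:streams}
\mbox{}
\begin{enumerate}
\item[(a)] If $S\preceq S'$ and $R\preceq R'$, then $fS\preceq fS'$ and $S\cdot R\preceq S'\cdot R'$.
\item[(b)] $S\preceq S'$ iff $A\preceq S'$ for every finite prefix $A$ of $S$. If $A$ is finite and $(S_n)$ is a chain, then $A\preceq\bigsqcup_n S_n$ iff $A\preceq S_n$ for some $n$.
\item[(c)] Let $S\preceq S'$. Then $S'$ has a prefix $S''\approx S$. If $S$ has a first answer, $S'$ has the same first answer. If $S$ is closed, then $S'$ is closed and $S\approx S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\subsubsection{Predicates}

A \emph{predicate} is a function $P$ from patterns to streams such that every answer of $P(X)$ is contained in $X$. Thus the result of a call depends only on its arguments, up to renaming. We say that $P$ \emph{succeeds} on $X$ if $P(X)$ has an answer, and \emph{fails} on $X$ if $P(X)=\End$. It is \emph{computable} if the pairs $(X,A)$, with $A$ a finite prefix of $P(X)$, can be effectively enumerated. We extend $\sqsubseteq$, $\preceq$ and $\approx$ to predicates pointwise.

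A predicate $P$ is \emph{steadfast} if
\[
 P(X)\cap Y \;\preceq\; P(Y) \qquad\text{for all patterns } Y\subseteq X.
\]
The built-in $\Dec$ is steadfast and computable. Prolog's \texttt{var} is not steadfast.

In this notation, the hereditary witness properties read as follows.
\begin{itemize}
\item[(HS)] If $P$ succeeds on $X$, there is a point $g\in X$ such that $P$ succeeds on every pattern $Y$ with $g\in Y\subseteq X$.
\item[(HF)] If $P$ fails on $X$, it fails on every pattern $Y\subseteq X$.
\end{itemize}
Andrews' properties are obtained by allowing only singletons $Y$.

\subsection{The Rules}

Given a predicate for each predicate symbol, a formula $G$ with free variables in $V$ denotes a predicate over $V$. We write $G(X)$ for its value on $X$. For the pure connectives the rules are the usual ones:
\begin{align*}
 (t=t')(X) &= (X\,\End)\cap\{g \mid tg=t'g\}, &
 (B\vee C)(X) &= B(X)\cdot C(X),\\
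 (p(\tau))(X) &= \bigl(\tau^{-1}\,p(\tau X)\bigr)\cap X, &
 (B\Conj C)(X) &= B(X)\star C,\\
 (\exists x\,B)(X) &= \pi\,B(X^+).
\end{align*}
Here $(a_1\ldots a_k\,e)\star C = C(a_1)\cdots C(a_k)\cdot e$ for either marker $e$, and $\star$ extends to infinite streams by continuity.

To evaluate $\If[\vec x](B,C,D)$ on $X$, let $T=B(X^+)$. The \emph{region} of an answer $b$ of $T$ is $\pi b$. The answer is \emph{quiet} if its region is $X$, and \emph{noisy} otherwise. It is \emph{live} if its region is not contained in the region of an earlier answer. No answer after a quiet one is live. The three known forms of cut are the following.
\begin{itemize}
\item The \emph{hard} conditional returns $D(X)$ if $T=\End$, returns $\bot$ if $T=\bot$, and returns $\pi C(b)$ if $T$ has first answer $b$.
\item The \emph{quiet} conditional is the same, except that it returns $\bot$ if $b$ is noisy.
\item The \emph{firm} conditional is the quiet one, except that it returns $\bot$ unless the free variables of $B$ outside $\vec x$ are constant on $X$. (When they are, all answers are quiet.)
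\end{itemize}
The hard and firm conditionals give the stream forms of Andrews' liberal and conservative semantics. His rules compute the first item of the stream.

\medskip
\noindent\textbf{The audited conditional.}
If $T$ has no quiet answer and is not closed, the result is $\bot$. Otherwise define the \emph{main stream} $M$ to be $\pi C(b_0)$ if $T$ has a first quiet answer $b_0$, and $D(X)$ if it has none. The result is the longest prefix $S$ of $M$ such that
\begin{equation}
\label{eq:audit}
 S\cap\pi b \;\preceq\; \pi C(b) \qquad\text{for every live noisy answer $b$ of $T$.}
\end{equation}

There are finitely many such $b$. The prefixes satisfying (\ref{eq:audit}) include $\bot$, and by Lemma~\ref{lem:streams} they are closed under prefixes and limits, so the longest one exists.

\begin{lemma}[Continuity and Substitution]
\label{lem:basic}
For each of the four conditionals:
\begin{enumerate}
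\item[(a)] the meaning of a formula is continuous in the meanings of its predicate symbols, and is computable, uniformly, when they are;
\item[(b)] $(G\tau)(X)=(\tau^{-1}G(\tau X))\cap X$ for every substitution $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

A program denotes the least fixed point of its definitions. This is the limit of the \emph{approximants} obtained by starting from $\bot$ and unfolding repeatedly, so it is computable if the built-ins are. We speak of hard, firm and audited programs according to the conditional used.

A program has a witness property if the meaning of every formula with respect to it has that property. By Lemma~\ref{lem:basic}(b), an instance of a goal succeeds or fails exactly when the goal does so on the corresponding pattern. Our definition therefore agrees with Andrews'.

\subsection{Execution}

When the guard fails or its first answer is quiet, there is nothing to audit, and the audited conditional behaves as the hard one. In particular, the firm meaning of a program is a prefix of its audited meaning. Every goal that succeeds or fails with firm cut does the same with audited cut, with the same first answer. On noisy guards, audited cut and hard cut can differ, as $\mathit{less}(x,y)$ shows.

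The general case needs only sequential coroutines. Run the guard until it gives a quiet answer or is exhausted. For each live noisy answer $b$, keep a suspended computation of $\red\pi C(b)$, and then start the main stream. Before passing on an answer $a$, form $a\cap\pi b$ for each $b$. If this is nonempty and not contained in an earlier such intersection, resume the computation for $b$ and check that its next answer equals $a\cap\pi b$. Before passing on $\End$, check that each suspended computation also yields $\End$ next. A mismatch can be reported as floundering.

For negation, the rule reduces to a familiar one. The goal $\neg B$ succeeds if $B$ fails, fails if $B$ has a quiet answer, and otherwise gives $\bot$.

\subsection{The Witness Properties}

We prove a statement about two interpretations at once, which will also give a congruence property. Write $P\trianglelefteq P'$ if $P(X)\cap Y\preceq P'(Y)$ for all patterns $Y\subseteq X$. Thus $P$ is steadfast iff $P\trianglelefteq P$.

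\begin{lemma}[Preservation]
\label{lem:pres}
Suppose each predicate symbol has two meanings $p\trianglelefteq p'$, with $p'$ steadfast. Then the two meanings of any formula with audited, quiet or firm conditionals satisfy $G\trianglelefteq G'$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:pres}.
\end{proof}

\begin{theorem}[Soundness]
\label{thm:sound}
In a program with audited, quiet or firm conditionals and steadfast built-ins, every formula denotes a steadfast predicate. Every steadfast predicate satisfies (HS) and (HF).
\end{theorem}

\begin{proof}
The predicate that always returns $\bot$ is steadfast. By Lemma~\ref{lem:pres} with $p=p'$, so are all approximants. By Lemma~\ref{lem:streams}(b), so is their limit, and Lemma~\ref{lem:pres} then covers all formulas.

Let $P$ be steadfast and $Y\subseteq X$. If $P(X)=\End$, then $\End\preceq P(Y)$, so $P(Y)=\End$. If $P(X)$ has a first answer, choose $g$ in it. Whenever $g\in Y$, the stream $P(X)\cap Y$ has an answer, and hence so does $P(Y)$.
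\end{proof}

\section{Completeness of Audited Cut}
\label{sec:complete}

In this section we translate an arbitrary computable predicate $q$ into an audited program. We then show that the translation preserves $q$ whenever $q$ is steadfast.

\subsection{The Translation}

Let $(X_0,A_0),(X_1,A_1),\ldots$ be an effective list of all pairs in which $A_i$ is a finite prefix of $q(X_i)$. Represent the $i$th pair by a term $[t,l,e]$ as follows.
\begin{itemize}
\item $t$ is the tuple for $X_i$, written as a list.
\item $l$ lists the tuples for the answers of $A_i$. These share no variables with each other or with $t$.
\item $e$ is $1$ if $A_i$ is closed, and $0$ otherwise.
\end{itemize}
The code of this term is a total computable function of $i$. A pure predicate $\mathit{code}(i,c)$ can compute it by simulating a deterministic Turing machine with mutually exclusive cases, as in \cite{tarnlund}. Given a ground numeral $i$ and an unbound $c$, it returns one answer and then $\End$. With the usual pure $\mathit{member}$, the translation is
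\begin{align*}
 \mathit{entry}(i,t,l,e) &\Neck \exists c\,(\mathit{code}(i,c)\Conj\Dec(c,[t,l,e]))\\
 f(i,\vec x) &\Neck \If[t,l,e]\bigl(\;\mathit{entry}(i,t,l,e)\Conj[\vec x]=t,\\
 &\hspace{6.5em}\mathit{member}([\vec x],l)\vee(e=0\Conj f(s(i),\vec x)),\\
 &\hspace{6.5em} f(s(i),\vec x)\;\bigr)\\
 \hat q(\vec x) &\Neck f(0,\vec x).
\end{align*}
If the call lies within $X_i$, the program returns the answers recorded in $A_i$. If it is disjoint from $X_i$, the program moves on. The difficult case is partial overlap, where quiet cut would flounder. Audited cut moves on here too, and we show that steadfastness of $q$ makes every audit pass.

\subsection{Properties}

\begin{theorem}[Completeness]
\label{thm:complete}
From an index for a computable predicate $q$ one can effectively construct a program defining a steadfast predicate $\hat q$, such that $\hat q\approx q$ if $q$ is steadfast. The program is pure except for one audited conditional. It uses no built-in if the signature is finite, and only $\Dec$ otherwise.
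\end{theorem}

\begin{proof}
The predicate $\hat q$ is steadfast by Theorem~\ref{thm:sound}. Assume that $q$ is steadfast.

For a finite stream $A$, let $A\Then S$ be $A$ if $A$ is closed, and otherwise $A$ with its final $\bot$ replaced by $S$. We first note:
\begin{equation}
\label{eq:max}
 \text{if $A$ and $S$ are $\preceq$-comparable, then } A\Then S\approx\max\nolimits_\preceq(A,S).
\end{equation}
If $A$ is closed, it is a maximum by Lemma~\ref{lem:streams}(c). Suppose it is not closed. If $S\preceq A$, then $S$ is not closed and all its answers are redundant after those of $A$. If $A\preceq S$, then $\red S$ begins with the answers of $\red A$, so $\red(A\Then S)=\red S$. This proves (\ref{eq:max}).

Next we evaluate the body of $f$ at the numeral $i$ and a pattern $X$. Let $F$ be the meaning given to $f(s(i),\cdot)$, and let $R=X\cap X_i$. The guard fails if $R=\emptyset$. Otherwise it has one answer, with region $R$, followed by $\End$, and the projected then branch is $(A_i\cap R)\Then F(R)$. The value $J_i(F)(X)$ of the body is therefore:
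\begin{enumerate}
\item $F(X)$, if $R=\emptyset$;
\item $(A_i\cap X)\Then F(X)$, if $R=X$;
\item otherwise, the longest prefix $S$ of $F(X)$ with $S\cap R\preceq(A_i\cap R)\Then F(R)$.
\end{enumerate}
The auxiliary predicates do not depend on $f$, so $\hat q=\bigsqcup_k J_0J_1\cdots J_{k-1}(\bot)$.

Let $\Phi_j(X)$ be $A_j\cap X$ if $X\subseteq X_j$, and $\bot$ otherwise. Each $\Phi_j$ is steadfast. Since $q$ is steadfast, $\Phi_j(X)\preceq q(X)$. The prefixes of $\red q(X)$ form a chain, so for fixed $X$ the streams $\Phi_j(X)$ are pairwise comparable. We claim that, for $i\leq k$ and all $X$,
\begin{equation}
\label{eq:approx}
 J_i\cdots J_{k-1}(\bot)(X)\;\approx\;\max_{i\leq j<k}\Phi_j(X),
\end{equation}
where the empty maximum is $\bot$.

We use downward induction on $i$. The case $i=k$ is trivial. For $i<k$, put $F=J_{i+1}\cdots J_{k-1}(\bot)$. By the induction hypothesis, $F\preceq q$. Also, $F$ is steadfast, being equivalent to a pointwise maximum of steadfast predicates. In case 1, $\Phi_i(X)=\bot$, and the claim follows. In case 2 it follows from (\ref{eq:max}). In case 3, again $\Phi_i(X)=\bot$, and
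\[
 F(X)\cap R\;\preceq\;F(R)\;\preceq\;\Phi_i(R)\Then F(R)
\]
by steadfastness of $F$ and (\ref{eq:max}). The whole of $F(X)$ thus passes the audit. This proves (\ref{eq:approx}).

By (\ref{eq:approx}) and Lemma~\ref{lem:streams}(b), $\hat q(X)\preceq q(X)$. Conversely, let $A$ be a finite prefix of $q(X)$. Then $(X,A)=(X_j,A_j)$ for some $j$, so $A=\Phi_j(X)\preceq\hat q(X)$. Hence $q(X)\preceq\hat q(X)$.
\end{proof}

The translation does not need to know whether $q$ is steadfast. It always produces a program with the witness properties. On a steadfast input it preserves success, failure and the first answer of every call.

\begin{cor}[Audited Cut and Hard Cut]
\label{cor:hard}
Over a finite signature and without built-ins, hard programs define exactly the computable predicates. Up to $\approx$, audited programs define exactly the steadfast ones among them.
\end{cor}

\begin{proof}
Hard programs define computable predicates by Lemma~\ref{lem:basic}. For the converse, note that with the hard conditional, $\neg\neg(x=0)\Conj\neg\neg(x=1)$ tests whether $x$ is a variable. For two variables, $\neg(x=0\Conj y=1)$ tests whether they are identical. Using these tests and one case for each function symbol, a program can compute a code for its argument pattern $X$ without instantiating it. It can then search the enumeration of $q$ for each successive item of $q(X)$. It decodes each answer and unifies it with the arguments, and it fails on reaching $\End$. The second statement now follows from Theorems~\ref{thm:sound} and~\ref{thm:complete}.
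\end{proof}

\section{Maximality}
\label{sec:max}

In this section we show that steadfastness is also necessary. We do so first for audited calling programs and then for pure ones. We end with the limits of these results.

\subsection{Testing a Predicate}

For a pattern $a$ with tuple $\vec t$ and variables $\vec y$, write $\vec x\in a$ for the pure formula $\exists\vec y\,([\vec x]=[\vec t\,])$.

\begin{lemma}[Tests]
\label{lem:test}
For each finite stream $A$ there is an audited definition of a predicate $\Test_A$, calling a built-in $q$, with the following property. For every meaning of $q$ and every pattern $Z$, the value $\Test_A(Z)$ is $\End$ if $A\cap Z\preceq q(Z)$, and $\bot$ otherwise.
\end{lemma}

\begin{proof}
Let $A$ have answers $a_1,\ldots,a_k$. Let $E$ be $\vec x\in a_1\vee\cdots\vee\vec x\in a_k$, or $\False$ if $k=0$. If $A$ is closed, define
\[
 \Test_A(\vec x)\Neck\exists w\,\bigl(\If[\,](w=0,\;q(\vec x),\;E)\Conj\False\bigr).
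\]
The guard has the single noisy answer $Z\times\{0\}$. The whole main stream passes the audit iff $A\cap Z\preceq q(Z)$. In that case the conditional returns a closed stream and the test gives $\End$. Otherwise the stream is not closed and the test gives $\bot$.

If $A$ is not closed, define
\[
 \Test_A(\vec x)\Neck\neg\exists w\,\bigl(\If[\,](w=0,\;q(\vec x),\;(w=0\Conj E)\vee w=1)\Conj w=1\bigr).
\]
The main stream of the inner conditional lists the answers of $A\cap Z$, each with $w=0$, and then $Z\times\{1\}$. This last answer misses the audited region, so it is returned iff $A\cap Z\preceq q(Z)$. If it is returned, the negated formula has the quiet first answer $Z$, and the test gives $\End$. If it is not, the negated formula gives $\bot$, and so does the test.
\end{proof}

It follows that $\approx$ is exactly the equivalence that audited programs can observe.

\begin{cor}[Full Abstraction]
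\label{cor:fa}
Let $p$ and $q$ be steadfast predicates of the same arity. Then $p\preceq q$ iff replacing the built-in $p$ by $q$ preserves every success and every failure, in every audited program whose other built-ins are steadfast.
\end{cor}

\begin{proof}
If $p\preceq q$, then $p\trianglelefteq q$. By Lemma~\ref{lem:pres} and induction, each approximant of the program with $p$ is related by $\trianglelefteq$ to the meaning of the program with $q$. Passing to the limit gives $G\preceq G'$ for the two meanings of each formula, and Lemma~\ref{lem:streams}(c) applies.

If $p\not\preceq q$, some finite prefix $A$ of some $p(X)$ has $A\not\preceq q(X)$. Then $\Test_A$ fails on $X$ with $p$, but not with $q$.
\end{proof}

\subsection{The Maximality Theorem}

\begin{theorem}[Maximality]
\label{thm:max}
Let $q$ be any predicate, added to the audited language as a built-in. The following are equivalent.
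\begin{enumerate}
\item $q$ is steadfast.
\item All programs have both hereditary witness properties.
\item All programs have Andrews' success property.
\item All programs have Andrews' failure property.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sound} shows that 1 implies 2, which implies 3 and 4.

Suppose $q$ is not steadfast. By Lemma~\ref{lem:streams}(b), there are patterns $Y\subseteq X$ and a finite prefix $A$ of $q(X)$ with $A\cap Y\not\preceq q(Y)$. Then $\Test_A(X)=\End$ and $\Test_A(Y)=\bot$. Define
\begin{equation}
\label{eq:switch}
 \mathit{switch}(z,\vec x)\Neck\If[\,](z=0,\;\vec x\in X\vee\vec x\in Y,\;\vec x\in X),
\end{equation}
and let $G$ be $\exists\vec x\,(\mathit{switch}(z,\vec x)\Conj\Test_A(\vec x))$.

When $z$ is unbound, the guard is noisy and the main stream is $(H\times X)\,\End$. It passes the audit, because the second answer of the then branch is redundant. The test is called only on $X$, so $G$ fails. When $z=0$, the then branch is taken and the test is called on $X$ and then on $Y$. Thus $G[z:=0]$ gives $\bot$, contradicting 4.

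The goal $\neg G\Conj z=0$ succeeds when $z$ is unbound. Its ground instance with $z=0$ gives $\bot$, and no other ground instance can succeed. This contradicts 3.
\end{proof}

Combining this with Theorem~\ref{thm:complete} gives our main result.

\begin{cor}[Dichotomy]
\label{cor:dich}
Take the audited language, with $\Dec$ if the signature is infinite. For every computable predicate $q$, exactly one of the following holds:
\begin{enumerate}
\item $q$ is definable in the language, up to redundant answers;
\item adding $q$ to the language destroys both of Andrews' witness properties.
\end{enumerate}
\end{cor}

\begin{proof}
Steadfastness is invariant under $\approx$ by Lemma~\ref{lem:streams}(a). So 1 holds iff $q$ is steadfast, by Theorems~\ref{thm:sound} and~\ref{thm:complete}. By Theorem~\ref{thm:max}, 2 holds iff it is not.
\end{proof}

Andrews also asks about \texttt{assert}, \texttt{retract} and \texttt{bagof}. The dichotomy applies to any predicate implemented with them, provided that its calls do not affect one another.

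\subsection{The Largest System}

The proof of Theorem~\ref{thm:max} uses audited cut to expose a violation. We now give a characterization that does not mention audited cut. A \emph{system} is a class of predicates that contains every predicate defined by a pure program with built-ins from the class. It has a witness property if all its members do.

\begin{theorem}[Largest System]
\label{thm:largest}
Suppose there are infinitely many constants. Then the steadfast predicates form the largest system with the hereditary witness properties. Up to $\approx$, its computable members are exactly the predicates of audited programs with $\Dec$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:sound} and~\ref{thm:complete}, we need only show that a member $q$ of a system with (HS) and (HF) is steadfast. Fix $Y\subseteq X$. We will use the following consequence of (HS).
\begin{quote}
$(*)$ Let $g\in Y$, and let $R$ be a pure formula whose only possible answer is $\{g\}$. If $q(\vec x)\Conj R$ succeeds on $X$, then it succeeds on $Y$.
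\end{quote}
This holds because the point supplied by (HS) can only be $g$.

We prove $A\cap Y\preceq q(Y)$ for all finite prefixes $A$ of $q(X)$, by induction. This is trivial for $A=\bot$. Assume it for $A=a_1\ldots a_k\bot$, and put $U=a_1\cup\cdots\cup a_k$. Call a pattern \emph{new} if it is contained in no $a_j$. Let $c$ be the first new answer of $q(Y)$, if there is one. All answers before $c$ lie in $U$. By the induction hypothesis, $\red q(Y)$ begins with the answers of $\red(A\cap Y)$. Its next answer is $c$ if $c$ exists, and otherwise it has no further answer.

\emph{Case 1: the next item of $q(X)$ is $\End$.} Then $q(\vec x)\Conj\False$ fails on $X$, and so on $Y$. Hence $q(Y)$ is closed. If $c$ existed, (P3) would give $h\in c\setminus U$. Then $q(\vec x)\Conj\vec x\in\{h\}$ would fail on $X$ and succeed on $Y$, contradicting (HF). So $q(X)\cap Y\approx q(Y)$.

\emph{Case 2: the next item is an answer $a$.} If $a\cap Y$ is empty or not new, it adds nothing to $\red(A\cap Y)$. Otherwise put $b=a\cap Y$; we must show that $c$ exists and equals $b$. By (P3), choose $g\in b\setminus U$. Applying $(*)$ to $\vec x\in\{g\}$ shows that some answer of $q(Y)$ contains $g$. That answer is new, so $c$ exists.

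If $c\not\subseteq a$, choose $h\in c\setminus(U\cup a)$ by (P3), and let
\[
 R \;=\; (\vec x\in\{h\}\Conj\Loop)\vee\vec x\in\{g\}.
\]
This fails on patterns inside $U$, succeeds on $a$, and gives $\bot$ on $c$. So $q(\vec x)\Conj R$ succeeds on $X$ and gives $\bot$ on $Y$, contradicting $(*)$. Hence $c\subseteq a\cap Y=b$.

If $b\not\subseteq c$, choose instead $g\in b\setminus(U\cup c)$ and $h\in c\setminus U$, and let
\[
 R \;=\; \vec x\in\{g\}\vee(\vec x\in\{h\}\Conj\Loop).
\]
Again $R$ fails inside $U$, succeeds on $a$, and gives $\bot$ on $c$, contradicting $(*)$. Hence $c=b$.
\end{proof}

\subsection{Limits}

With Andrews' original properties, ``maximal'' cannot be improved to ``largest''.

\begin{prop}[No Largest System for the Ground Properties]
\label{prop:nolargest}
There are two systems of computable predicates, each containing the predicates of all firm programs without built-ins and each having Andrews' witness properties, such that no system containing both has the failure property.
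\end{prop}

\begin{proof}
See Appendix~\ref{app:nolargest}.
\end{proof}

Andrews also phrases his question goal by goal, asking for a semantics that accepts every individual goal that has the witness properties. This cannot be done effectively, which is why we work with predicates.

\begin{prop}[No Goal-by-Goal Solution]
\label{prop:goal}
No semantics whose set of failing program--goal pairs is recursively enumerable satisfies all of the following.
\begin{enumerate}
\item Its failing goals also fail with hard cut.
\item It has the failure property.
\item If a goal and all its ground instances fail with hard cut, then the goal fails in it.
\end{enumerate}
\end{prop}

\begin{proof}
Given a Turing machine $e$, use the variable test from Corollary~\ref{cor:hard} to write a hard program for $p_e(x)$ that fails if $x$ is a variable. On a ground term with $n$ leading list cells, it runs $e$ on $n$ and fails if $e$ halts. If $e$ is total, then $p_e(x)$ fails in the given semantics by 3. Conversely, if it fails there, then $e$ is total by 2 and 1. The total machines would thus be recursively enumerable, which they are not.
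\end{proof}

\section{Inadequacy of Firm and Quiet Cut}
\label{sec:strict}

In this section we show that audits add expressive power. Without them, different calls to a predicate cannot order three solutions cyclically, as the voters do in Condorcet's paradox.

The \emph{rank} of a point in a stream is the position of the first answer containing it, if there is one. A \emph{cycle} for $P$ consists of patterns $X_i$ and points $g_i$, indexed modulo $3$, such that:
\begin{itemize}
\item both $g_i$ and $g_{i+1}$ have ranks in $P(X_i)$;
\item in $P(X_i)$, the rank of $g_i$ is at most that of $g_{i+1}$; and
\item at least one of these three inequalities is strict.
\end{itemize}
The first answer containing a point is never redundant, so cycles are invariant under $\approx$.

\begin{lemma}[Acyclicity]
\label{lem:cycle}
Suppose a program uses only firm and quiet conditionals, audited negations, and steadfast built-ins that return at most one answer per call. Then none of its predicates has a cycle.
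\end{lemma}

\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

\begin{theorem}[Strictness]
\label{thm:strict}
There is an audited program without built-ins that defines a predicate not definable, even up to $\approx$, by any program of the kind in Lemma~\ref{lem:cycle}.
\end{theorem}

\begin{proof}
Define
\begin{align*}
 \mathit{cyc}(x,y)\Neck{} &\If[\,](y=0,\;x=0\vee x=1,\\
 &\quad\If[\,](x=1,\;y=0\vee y=1,\\
 &\qquad\If[\,](x=y,\;x=1\vee x=0,\;\Loop))).
\end{align*}
Let $X_0,X_1,X_2$ be the patterns of $(x,0)$, $(1,y)$ and $(z,z)$. Let $g_0=(0,0)$, $g_1=(1,0)$ and $g_2=(1,1)$. Number the guards $0,1,2$. On $X_i$, guard $i$ is quiet and its then branch returns $\{g_i\}\{g_{i+1}\}\End$. Each earlier guard is noisy, with a region $\{g\}$ where $g$ is $g_i$ or $g_{i+1}$. Both sides of its audit equal $\{g\}\End$, so the audit passes. Thus $\mathit{cyc}(X_i)=\{g_i\}\{g_{i+1}\}\End$ for each $i$. This is a cycle, and Lemma~\ref{lem:cycle} applies.
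\end{proof}

The proof of Lemma~\ref{lem:cycle} uses only three facts about negation: it is continuous, preserves steadfastness, and returns at most one answer. No other strategy for negation with these properties can therefore make firm or quiet cut complete.

\section{Conclusions}
\label{sec:concl}

Our results can be summarized as follows.
\begin{itemize}
\item Audited cut extends firm cut, keeps its first-solution behaviour, runs sequentially, and has the witness properties.
\item One audited cut suffices to define any computable steadfast predicate up to redundant answers, given $\Dec$ when the signature is infinite. Firm and quiet cuts do not suffice.
\item Adding any predicate that is not steadfast destroys both witness properties.
\item With infinitely many constants, the steadfast predicates form the largest system with the hereditary properties. For the ground properties there is no largest system.
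\end{itemize}

Several questions remain.
\begin{itemize}
\item The translation of Section~\ref{sec:complete} searches through all finite facts about a predicate, and we prove no bound on its cost. Which steadfast programs have efficient audited versions, and which audits can be removed by static analysis?
\item Over an infinite signature, is $\Dec$ needed to translate hard programs that have no built-ins themselves?
\item Is there a similar theorem when answers may carry constraints, or when calls share a changing database?
\end{itemize}

\appendix

\section{Proofs of Results}
\label{app}

\subsection{Basic Properties}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:streams}]
(a) Every redundant answer is contained in an earlier answer that is not redundant. After applying $f$ it is empty or still redundant, and after concatenation it is absent or still redundant. Hence
\[
 \red(fS)=\red(f\red S), \qquad \red(S\cdot R)=\red(\red S\cdot\red R).
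\]
The claim follows because all the operations are monotone for $\sqsubseteq$.

(b) Both statements follow from the continuity of $\red$. For the second, note that $\red A$ is finite, and a finite prefix of the limit of a chain is a prefix of one of its members.

(c) If $\red S=\red S'$, take $S''=S'$. Otherwise $\red S$ is finite and ends with $\bot$. Cut $S'$ off just after the last answer of $\red S$, or take $S''=\bot$ if there is none. The other statements hold because $\red$ keeps the first answer, and $\red S$ is closed iff $S$ is.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We use induction on formulas. In each rule, a finite prefix of the result is justified by finite prefixes of finitely many streams of the immediate subformulas or called predicate. The justification can be checked by (P1) and (P2), and it remains valid when those streams are extended. This gives both continuity and enumerability.

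For the audited conditional, the justification of a finite prefix $S\neq\bot$ has three parts. The first is a prefix of the guard stream that is closed or reaches a quiet answer; this fixes the live answers and the choice of main stream. The second is the prefix $S$ of the main stream. The third is a finite prefix of each $C(b)$ that establishes (\ref{eq:audit}), which exists by Lemma~\ref{lem:streams}(b).

(b) On subsets of $\tau X$, consider the map $a\mapsto X\cap\tau^{-1}a$. Applying $\tau$ recovers $a$. The map preserves intersections, preserves and reflects inclusion and emptiness, and sends $\tau X$ to $X$. When $\tau$ is extended by the identity on bound variables, it also commutes with $\pi$. It therefore preserves and reflects redundancy, quietness, liveness and $\preceq$. The firm condition is unchanged too, since a term is constant on $X$ iff all its variables are. Each rule thus commutes with this map, and the claim follows by induction on $G$.
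\end{proof}

\subsection{Preservation of Steadfastness}
\label{app:pres}

\begin{proof}[Proof of Lemma~\ref{lem:pres}]
We use induction on $G$, for all pairs of interpretations at once. Taking the second interpretation twice, the induction hypothesis shows that the primed meanings of the subformulas are steadfast. Fix $Y\subseteq X$. We use Lemma~\ref{lem:streams}(a) throughout.

\emph{Equation.} Here $G(X)\cap Y=G'(Y)$.

\emph{Call.} We have
\[
 (\tau^{-1}p(\tau X))\cap Y=\bigl(\tau^{-1}(p(\tau X)\cap\tau Y)\bigr)\cap Y\preceq(\tau^{-1}p'(\tau Y))\cap Y.
\]

\emph{Disjunction.} $(B(X)\cdot C(X))\cap Y=(B(X)\cap Y)\cdot(C(X)\cap Y)\preceq B'(Y)\cdot C'(Y)$.

\emph{Quantifier.} $(\pi B(X^+))\cap Y=\pi(B(X^+)\cap Y^+)\preceq\pi B'(Y^+)$.

\emph{Conjunction.} We first show that $S\star C'\approx(\red S)\star C'$. By continuity we may take $S$ finite and delete redundant answers one at a time. Let $a$ be contained in an earlier answer $a_0$. If $C'(a_0)$ is not closed, the factor $C'(a)$ is never reached. If it is closed, steadfastness gives $C'(a)\approx C'(a_0)\cap a$. Then $C'(a)$ is closed and all its answers are redundant after $C'(a_0)$. In either case the factor can be deleted. It follows that $S\preceq S'$ implies $S\star C'\preceq S'\star C'$.

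Now let $a$ be an answer of $B(X)$. If $a\cap Y\neq\emptyset$, then $C(a)\cap Y\preceq C'(a\cap Y)$. Otherwise $C(a)\cap Y\sqsubseteq\End$. So for each finite prefix $A$ of $B(X)$,
\[
 (A\star C)\cap Y\;\preceq\;(A\cap Y)\star C'\;\preceq\;B'(Y)\star C'.
\]
Passing to the limit gives the result.

\emph{Audited conditional.} Let $S=G(X)$, $T=B(X^+)$ and $T'=B'(Y^+)$, so that $T\cap Y^+\preceq T'$. We may assume $S\neq\bot$. Then $T$ is closed or has a quiet answer.

We use two observations. First, deleting redundant answers does not change the list of live answers. So the live answers of $T\cap Y^+$ form an initial segment of those of $T'$. Second, the region of $b\cap Y^+$ is $\pi b\cap Y$. So if $b\cap Y^+$ is live in $T\cap Y^+$, then $b$ is live in $T$; and if it is noisy for $Y$, then $b$ is noisy for $X$.

We claim that $T'$ and $T\cap Y^+$ have the same live answers, that the main stream $M'$ on $Y$ exists, and that $S\cap Y\preceq M'$. There are two cases.

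Suppose first that some answer $b$ of $T$ has $Y\subseteq\pi b$, and take the first such answer. It is live. We have $S\cap\pi b\preceq\pi C(b)$, by the audit if $b$ is noisy, and by the definition of the main stream if it is quiet. Moreover, $b\cap Y^+$ is the first quiet answer of $T\cap Y^+$, and hence of $T'$. Neither stream has a later live answer, so their live answers agree. Finally,
\[
 S\cap Y\;\preceq\;(\pi C(b))\cap Y\;=\;\pi(C(b)\cap Y^+)\;\preceq\;\pi C'(b\cap Y^+)\;=\;M'.
\]

Suppose instead that no such answer exists. Then $T$ has no quiet answer, so it is closed and $S\sqsubseteq D(X)$. By Lemma~\ref{lem:streams}(c), $T'$ is closed and $T'\approx T\cap Y^+$. The live answers agree and none is quiet. Hence $S\cap Y\preceq D'(Y)=M'$. This proves the claim.

By Lemma~\ref{lem:streams}(c), choose a prefix $S'$ of $M'$ with $S'\approx S\cap Y$. Each live noisy answer of $T'$ has the form $d\cap Y^+$, where $d$ is live and noisy in $T$. Since $S$ passed the audit for $d$,
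\[
 S'\cap\pi(d\cap Y^+)\;\approx\;(S\cap\pi d)\cap Y\;\preceq\;(\pi C(d))\cap Y\;\preceq\;\pi C'(d\cap Y^+).
\]
Thus $S'$ passes every audit on $Y$. So $S'\sqsubseteq G'(Y)$, and $S\cap Y\preceq G'(Y)$.

\emph{Quiet and firm conditionals.} If $G(X)\neq\bot$, then $T$ is $\End$ or begins with a quiet answer $b$. Accordingly $T'$ is $\End$ or begins with the quiet answer $b\cap Y^+$. Variables constant on $X$ are constant on $Y$. Hence $G'(Y)$ is the main stream $M'$, and $G(X)\cap Y\preceq M'$ as above.
\end{proof}

\subsection{Incompatible Systems}
\label{app:nolargest}

\begin{proof}[Proof of Proposition~\ref{prop:nolargest}]
The first system consists of the predicates of audited programs without built-ins. For the second, let $q_0$ be the unary computable predicate that fails on $H$ and on singletons, and gives $\bot$ elsewhere. Take the predicates of firm programs with the built-in $q_0$.

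Call $Y$ a \emph{grounding} of $X$ if its tuple results from that of $X$ by replacing zero or more variables with ground terms. In that case $Y^+$ is a grounding of $X^+$, and $\tau Y$ is a grounding of $\tau X$. If a pattern $a\subseteq X$ meets $Y$, then $a\cap Y$ is a grounding of $a$, because matching a term with a ground term grounds its variables.

We claim that every formula of the second system satisfies $G(X)\cap Y\sqsubseteq G(Y)$ whenever $Y$ is a grounding of $X$. This holds for $q_0$, since a grounding of $H$ or of a singleton is again $H$ or a singleton. Now use induction on approximants and formulas as in Appendix~\ref{app:pres}, with $\sqsubseteq$ in place of $\preceq$. By the previous paragraph, the cases for equations, calls, disjunctions, quantifiers and firm conditionals apply the hypothesis only to groundings. For conjunction we have directly
\[
 (B(X)\star C)\cap Y\sqsubseteq(B(X)\cap Y)\star C\sqsubseteq B(Y)\star C.
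\]
The claim passes to limits by continuity. Every singleton in $X$ is a grounding of $X$, so Andrews' properties follow as in Theorem~\ref{thm:sound}.

Finally, take $\mathit{switch}$ from (\ref{eq:switch}), with $X=H$ and with $Y$ the pattern of $[u|v]$. A system containing both $\mathit{switch}$ and $q_0$ contains the predicate defined by $\exists x\,(\mathit{switch}(z,x)\Conj q_0(x))$. This fails when $z$ is unbound, but gives $\bot$ when $z=0$.
\end{proof}

\subsection{Acyclicity}
\label{app:cycle}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
A cycle involves only finite prefixes, so it would appear in some approximant. All approximants are steadfast, and a predicate with at most one answer per call has no cycle. It therefore suffices to show that a formula has no cycle when its predicate symbols denote steadfast predicates without cycles.

We use induction on the formula, supposing that it has a cycle $(X_i,g_i)$. All subformulas are steadfast, by Lemma~\ref{lem:pres}. For steadfast $P$ and $g\in X$ we have:
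\begin{quote}
$(\dagger)$ If $g$ has a rank in $P(X)$, then $P$ succeeds on $\{g\}$. If $P(X)$ is closed and $g$ has no rank in it, then $P$ fails on $\{g\}$.
\end{quote}

\emph{Equation or negation.} There is at most one answer, so no inequality can be strict.

\emph{Call $p(\tau)$.} The patterns $\tau X_i$ and points $\tau g_i$ form a cycle for $p$.

\emph{Disjunction $B\vee C$.} Call $g_i$ \emph{early} if $B$ succeeds on $\{g_i\}$. By $(\dagger)$, on both $X_{i-1}$ and $X_i$, the first answer containing $g_i$ comes from $B$ iff $g_i$ is early. So if $g_{i+1}$ is early, then $g_i$ is early. Hence all three points are early or none is, and we obtain a cycle for $B$ or for $C$.

\emph{Conjunction $B\Conj C$.} Suppose $g$ has a rank in $B(X)\star C$, and let $a$ be the first answer of $B(X)$ containing $g$. By $(\dagger)$, $C$ succeeds on $\{g\}$. The first answer containing $g$ must then come from the factor $C(a)$. Otherwise $C(a)$ would be closed without ranking $g$, and $C$ would fail on $\{g\}$.

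It follows that the three weak inequalities hold for the ranks in $B(X_i)$. If one is strict, $B$ has a cycle. If none is, then $g_i$ and $g_{i+1}$ first occur in the same answer $a_i$ of $B(X_i)$, and $(a_i,g_i)$ is a cycle for $C$.

\emph{Quantifier $\exists x\,C$.} Put $b_i=X_i^+$. The result on $X_i$ is $\pi C(b_i)$, and
\begin{equation}
\label{eq:fibre}
 b_{i-1}\cap\{g_i\}^+=b_i\cap\{g_i\}^+\neq\emptyset.
\end{equation}
Call this common pattern $Z_i$. For $j\in\{i-1,i\}$, let $a$ be the first answer of $C(b_j)$ with $g_i\in\pi a$. It is the first answer that meets $Z_i$, so by steadfastness $a\cap Z_i$ is the first answer of $C(Z_i)$. This does not depend on $j$. Choose a point $h_i$ in it. The rank of $h_i$ in $C(b_j)$ then equals the rank of $g_i$ in $\pi C(b_j)$, so $(b_i,h_i)$ is a cycle for $C$.

\emph{Quiet or firm conditional $\If[\vec x](B,C,D)$.} Each $B(X_i^+)$ is $\End$ or begins with a quiet answer $b_i$. By steadfastness, for $g\in X_i$, the stream $B(\{g\}^+)$ is $\End$ in the first case and begins with $b_i\cap\{g\}^+$ in the second. Since $X_{i-1}$ and $X_i$ share the point $g_i$, all three patterns fall in the same case. In the first case we have a cycle for $D$. In the second, (\ref{eq:fibre}) holds, since both sides are the first answer of $B(\{g_i\}^+)$. The argument for the quantifier then gives a cycle for $C$.

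Each case gives a contradiction, which completes the induction.
\end{proof}

\end{document}
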